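\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[american]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm,paralist}
\usepackage{url}
\usepackage{xspace}
\usepackage[ruled,lined]{algorithm2e}
\usepackage{times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\continuous}{\textsc{Continuous}\xspace}
\newcommand{\discrete}{\textsc{Discrete}\xspace}
\newcommand{\VDD}{\textsc{Vdd-Hopping}\xspace}
\newcommand{\incremental}{\textsc{Incremental}\xspace}
\newcommand{\smax}{s_{\mathit{max}}}
\newcommand{\MinT}{\ensuremath{\textsc{MinTotalEnergy}(G,D)}\xspace}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Edyn}{E_{\mathit{dyn}}}
\newcommand{\Estat}{E_{\mathit{stat}}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Mapped task graphs with sleep states:\\
polylogarithmic energy approximation\\ within a $(1+\eps)$-relaxed deadline}
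\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph of $n$ tasks has been mapped and ordered on identical processors, and
has a deadline~$D$. We choose speeds and starting times so as to minimize the
total energy, which includes static power and the cost of waking up from sleep
states (transitions are instantaneous). To our knowledge, only heuristics and
integer programs were available for this non-convex problem. For any graph, any
number of processors and any $0<\eps\le1$, our randomized polynomial-time
algorithm finishes by time $(1+\eps)D$ and uses $O(\eps^{-6}\log^5(n/\eps))$
times the optimal energy for deadline~$D$. It applies to the continuous,
VDD-hopping, discrete and incremental speed models. For continuous speeds with
no upper limit, it meets the deadline exactly. Conversely, when the initial
power-up of each processor is not charged, the problem is as hard to approximate
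as minimum feedback arc set, up to a factor two. This excludes any constant
ratio under the Unique Games Conjecture. The main tool is a rounding theorem
that preserves precedences exactly, and approximately preserves durations, the
horizon and all concave waiting costs. It also gives a polylogarithmic
approximation for reducing the depth of a DAG by vertex deletions, when the
depth bound may be exceeded by a factor $1+\eps$, for fixed~$\eps$.
\end{abstract}

\section{Introduction}
\label{sec.intro}

A processor with time to spare can save energy in two ways. It can slow down,
which lowers its \emph{dynamic} power, or it can sleep, which lowers its
\emph{static} power at the price of a later wake-up. The two mechanisms compete
for the same slack. Slowing down works best when slack is spread over many
tasks, and sleeping works best when it is gathered into a few long gaps.

Aupy, Benoit, Dufoss\'e and Robert~\cite{ABDR} studied the first mechanism for a
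task graph whose mapping is given as an ordered list of tasks on each processor.
They minimize the dynamic energy under a deadline, in four speed models:
\begin{description}
\item[\continuous model.] Every speed up to a limit $\smax$ is available.
\item[\discrete model.] Each task uses a single mode, taken from a finite list.
\item[\VDD model.] A task may combine several modes of the list.
\item[\incremental model.] This is the \discrete model with evenly spaced modes.
\end{description}
Their processors stay awake throughout the execution, so static energy plays no
role. The \continuous and \VDD problems are then convex, and their
approximation algorithms for the other two models rely on this convexity.

In this paper, processors are allowed to sleep. The cost of an idle gap becomes
a \emph{concave} function of its length, and the gaps of different processors
are coupled by the precedence edges and by the deadline. The combination of
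speed scaling and sleep is well understood on one processor~\cite{ISG,AA,AHO}.
For task graphs on several processors, it has been addressed by heuristics and
integer programs~\cite{dLJ,CHK,ENP}, and we know of no non-trivial approximation
guarantee.

Our main result is a randomized $O(\eps^{-6}\log^5(n/\eps))$-approximation of
the total energy in all four models, with the deadline relaxed to $(1+\eps)D$.
The graph, the number of processors and the number of sleep states are
arbitrary. Processors are identical, and transitions cost energy but no time. In
the \continuous and \VDD models, the polylogarithmic factor multiplies only the
static part of the optimum, and the dynamic part is multiplied by $1+\eps$. In
the \continuous model with $\smax=+\infty$, the deadline need not be relaxed.

We also show that a constant ratio is impossible under the Unique Games
Conjecture, even for algorithms that ignore the deadline. This lower bound uses
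the convention that the initial power-up of a processor is free. Finally, our
method applies to DAG Vertex Deletion, where Svensson~\cite{Svensson} excluded
constant ratios under the same conjecture, even with a relaxed depth bound. We
obtain a polylogarithmic ratio when the depth bound is relaxed by any fixed
factor $1+\eps$.

Section~\ref{sec.related} reviews earlier work, and Section~\ref{sec.framework}
defines the problem. The rounding theorem is proved in
Section~\ref{sec.rounding}. Section~\ref{sec.results} derives the approximation
algorithms and gives the lower bound. Section~\ref{sec.conclusion} lists what
remains open.

\section{Related work}
\label{sec.related}

\subsection{Speed scaling and sleep states}

Irani, Shukla and Gupta~\cite{ISG} added a sleep state to the speed scaling
problem of Yao et al.~\cite{YDS}, and gave a $2$-approximation for jobs with
release times and deadlines on one processor. Albers and Antoniadis~\cite{AA}
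proved NP-hardness and improved the ratio, and Antoniadis, Huang and
Ott~\cite{AHO} found a fully polynomial approximation scheme. At fixed speed,
Baptiste~\cite{Baptiste} minimized the number of gaps between unit jobs, and
Antoniadis et al.~\cite{AGKK} obtained a constant ratio for independent jobs on
parallel machines. Our description of sleep states is the one used by Augustine,
Irani and Swamy~\cite{AIS}.

For task graphs, the guarantees of Aupy et al.~\cite{ABDR} and of Simon et
al.~\cite{SFMT} concern dynamic energy only. De Langen and Juurlink~\cite{dLJ}
combine voltage scaling and shutdown heuristically. Chen et al.~\cite{CHK} and
Esmaili et al.~\cite{ENP} optimize both by mixed integer programming. These
three papers are the closest to ours in their objective.

\subsection{Ordering problems and rounding}

Minimum feedback arc set has an $O(\log n\log\log n)$-approximation
\cite{Seymour,ENSS}, and no constant ratio under the Unique Games
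Conjecture~\cite{GHMRC}. A recent preprint~\cite{OpenAI} announces the same
hardness assuming only $\mathrm{P}\ne\mathrm{NP}$, for the equivalent vertex
version. The algorithms of~\cite{Seymour,ENSS} do not control the length of the
paths that survive, whereas a deadline requires this control. In the discrete
time-cost tradeoff problem, paying for a task only shortens that task, and a
relaxed deadline allows a constant ratio~\cite{Skutella}. In DAG Vertex
Deletion, paying for a vertex breaks every path through it. The standard ratio
is then linear in the depth bound (see~\cite{DHV}), and hardness persists when
this bound is relaxed~\cite{Svensson,BLZ}.

We borrow several known ideas. The relaxation consists of locally consistent
distributions, in the manner of Sherali and Adams~\cite{SA}. The use of
geometrically spaced scales follows Bartal~\cite{Bartal}, and the selection of
centers by exponential random shifts follows Miller, Peng and Xu~\cite{MPX}. Our
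trimmed expectations are a form of conditional value-at-risk~\cite{RU}. The new
step, Lemma~\ref{lem.clock}, uses trimming to pass from one scale to the next
while losing only a fraction $O(1/\log n)$ of the durations. A constant-factor
loss at each scale would compound over the scales.

\section{Framework}
\label{sec.framework}

\subsection{Optimization problem}

There are $n\ge2$ tasks $T_1,\dots,T_n$, and $T_i$ has cost $w_i>0$. As
in~\cite{ABDR}, the acyclic \emph{execution graph} $G=(V,E)$ contains the
precedence edges, together with the set $E_P$ of pairs $(T_i,T_j)$ such that
$T_j$ immediately follows $T_i$ on a processor. All input numbers are rational.

A \emph{schedule} $\Sch$ gives each task a slot $[b_i,c_i]$ with
$0\le b_i<c_i$, such that $c_i\le b_j$ for all $(T_i,T_j)\in E$. Its makespan is
$\max_i c_i$. Its energy is the sum of
\begin{equation}
\label{eq.energy}
\begin{aligned}
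\Edyn(\Sch)&=\sum_{i=1}^n e_i(c_i-b_i),\\
\Estat(\Sch)&=\sum_{i=1}^n\beta\,(c_i-b_i)+\sum_{(T_i,T_j)\in E_P}f(b_j-c_i),
\end{aligned}
\end{equation}
where $e_i$, $\beta$ and $f$ are defined below. The problem \MinT asks for a
schedule of minimum energy with makespan at most~$D$. We assume that some such
schedule has finite energy, which a longest path computation can check.

\subsection{Energy models}

The dynamic power at speed $s$ is $s^3$. We let $e_i(d)$ be the least dynamic
energy needed to execute $T_i$ within time $d$, with $e_i(d)=+\infty$ if
$d<w_i/\smax$. In the models with modes, $\smax$ is the largest mode. For
$d\ge w_i/\smax$:
\begin{compactitem}
\item in the \continuous model, $e_i(d)=w_i^3/d^2$;
\item in the \VDD model, $e_i(d)$ is the minimum of $\sum_j x_js_j^3$ subject to
$x\ge0$, $\sum_jx_js_j=w_i$ and $\sum_jx_j\le d$, where the $s_j$ are the modes;
\item in the \discrete and \incremental models, $e_i(d)=w_is^2$, where $s$ is
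the smallest mode with $s\ge w_i/d$.
\end{compactitem}
The function $e_i$ is always non-increasing and at least $w_i^3/d^2$. It is
convex in the first two models.

An awake processor also dissipates a static power $\beta>0$. Between two slots,
it may enter one of $Q$ sleep states. State $q$ has power
$\beta_q\in[0,\beta]$ and wake-up cost $\kappa_q\ge0$, and transitions are
instantaneous. A gap of length $x$ therefore costs
\[
f(x)=\min\bigl(\beta x,\ \kappa_1+\beta_1x,\ \dots,\ \kappa_Q+\beta_Qx\bigr).
\]
A processor is off before its first slot and after its last one. The cost of its
initial power-up is the same in all schedules, and we leave it out. Adding it
would preserve our approximation ratios, but Theorem~\ref{th.hard} is proved
only for the energy~\eqref{eq.energy}.

We call $g:[0,\infty)\to[0,\infty)$ a \emph{waiting cost} if $g(0)=0$, $g$ is
non-decreasing, and $g(x)/x$ is non-increasing for $x>0$. Such a function is
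subadditive. Examples are $f$, the map $x\mapsto\beta x$, and the indicator of
$x>0$.

\subsection{Example}

Take $\smax=\beta=1$, $f(x)=\min(x,1)$ and $D=k+1$, with $k\ge3$. One processor
executes a chain of $k$ tasks of cost~$1$. Each of $k$ other processors executes
$k$ small tasks of cost $1/k^2$, the $j$-th of which depends on the $j$-th task
of the chain.

Suppose that every task starts as early as possible, which is harmless when only
dynamic energy counts. Whatever the speeds, each task of the chain lasts between
$1$ and $2$. On every other processor, the slots then span a period of length at
least $k-2$, and no gap is longer than~$2$. The static energy is thus at least
$k(k-2)/2$. If instead all tasks run at speed~$1$, and the small tasks wait
until time~$k$, the total energy is $2(k+1)$. Optimizing the speeds alone can
therefore lose a factor $\Omega(\sqrt n)$.

\section{Rounding local schedules}
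\label{sec.rounding}

This section deals with an abstract set of $N$ \emph{events}, which will later
be the beginnings and ends of the slots. We write $x^+=\max(x,0)$ and
$x^-=\max(-x,0)$.

\subsection{Local schedules}

Let $H\ge2$ be an integer. A \emph{local schedule} $\xi$ with horizon $H$ gives,
for every set $A$ of at most three events, a joint distribution of dates
$(\xi_v)_{v\in A}\in\{0,\dots,H\}^A$. These distributions must agree on common
subsets, but they need not come from a global distribution. Local schedules form
a polytope with $O(N^3H^3)$ variables and constraints. Each expression in $\xi$
below involves at most three events, so its expectation is well defined. We set
$\Delta_{uv}=\xi_v-\xi_u$, and we write $u\preceq v$ if $\Delta_{uv}\ge0$ with
probability one.

The mean dates $\Ex\,\xi_v$ respect $\preceq$ and the horizon. However, they
turn a rare long gap into a gap that is always present, which can be far more
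expensive. The following theorem avoids this loss.

\begin{theorem}[rounding]
\label{th.round}
Given a rational local schedule $\xi$ and a rational $\delta\in(0,1]$, one can
sample rational dates $\varphi(v)$, in expected polynomial time, with the
following properties. For some
$\alpha=O\bigl(\delta^{-3}\log^4H\,\log(NH)\bigr)$ that depends only on $N$,
$H$ and~$\delta$:
\begin{compactenum}[(i)]
\item for all events $u,v$ and every waiting cost $g$,
\[
\Ex\,g\bigl((\varphi(u)-\varphi(v))^+\bigr)\le
\alpha\;\Ex\,g\bigl((\xi_u-\xi_v)^+\bigr).
\]
\end{compactenum}
Moreover, with probability at least $3/4$, both of the following hold:
\begin{compactenum}[(i)]
\setcounter{enumi}{1}
\item $\max\varphi-\min\varphi\le(1+\delta)H$;
\item for all $u\preceq v$ and all integers $1\le\lambda\le H$,
\[
\varphi(v)-\varphi(u)\ge
\bigl(\Ex\min(\Delta_{uv},\lambda)-\delta\lambda\bigr)^+.
\]
\end{compactenum}
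\end{theorem}

\subsection{Preliminary lemma}

Let $\gamma=\delta/(3\lceil\log_2H\rceil+3)$ and $B_k=(4/\gamma)^k$. Let $K$ be
the smallest integer with $B_{K-1}\ge H$. Then
$2\le K\le\lceil\log_2H\rceil+1$, so $3K\gamma\le\delta$. For $0\le k\le K$, let
$\mu_k=1-(K-k)\gamma$. A \emph{$k$-weight} is a random variable
$\omega\in[0,1]$ with $\Ex\,\omega\ge\mu_k$. For two events $a$ and $v$, define
\begin{align*}
L_k(a,v)&=\Ex\min(\Delta_{av}^-,B_k),\\
U_k(a,v)&=\min_{\omega\ k\text{-weight}}
\Ex\bigl[\omega\min(\Delta_{av}^+,B_k)\bigr],
\end{align*}
and let $C_k=U_k-L_k$ and $S_k=U_k+L_k$.

The minimum is attained by putting the weight on the smallest values of
$\Delta_{av}$, so it is easy to compute. It is the same on every probability
space that carries $\Delta_{av}$, because $\omega$ can be replaced by its
conditional expectation given $\Delta_{av}$. We may therefore evaluate it on any
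triple of events that contains $a$ and~$v$. Note that
\begin{equation}
\label{eq.clock}
C_k(a,v)=\min_{\omega\ k\text{-weight}}\Ex\,h_\omega(\Delta_{av}),
\end{equation}
where $h_\omega(y)=\omega\min(y^+,B_k)-\min(y^-,B_k)$. The function $h_\omega$
is non-decreasing and $1$-Lipschitz, and it takes values in $[-B_k,B_k]$. Its
slope is at least $\omega$ on $[-B_k,B_k]$.

One may think of $C_k(a,\cdot)$ as a clock that is set to zero at $a$ and has
range $B_k$. It is reliable only near~$a$. We say that $v$ is \emph{$k$-close}
to $a$ if $S_k(a,v)\le\gamma B_k/2$. We let $S_k^*(a,v)=0$ in this case, and
$S_k^*(a,v)=S_k(a,v)$ otherwise. If $\omega$ is an optimal $k$-weight for
$(a,v)$, then Markov's inequality gives
\begin{equation}
\label{eq.markov}
\Ex\bigl[\omega\,\mathbf 1\{|\Delta_{av}|>B_k/2\}\bigr]\le 2S_k(a,v)/B_k,
\end{equation}
which is at most $\gamma$ when $v$ is $k$-close to $a$.

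The next lemma compares two ways of dating $v$. We can read the clock of $a$
directly, or read it at another event $r$ and continue with the finer clock
of~$r$. If backward moves are penalized, and $v$ is close to $a$, the second
reading never exceeds the first.

\begin{lemma}[change of clock]
\label{lem.clock}
For $1\le k\le K$ and all events $a,r,v$,
\[
C_k(a,r)+U_{k-1}(r,v)-2L_k(r,v)\le C_k(a,v)+\frac\gamma2S_k^*(a,v).
\]
\end{lemma}

\begin{proof}
We work with the distribution on $\{a,r,v\}$. Let $Y=\Delta_{av}$ and
$Z=\Delta_{rv}$, so that $\Delta_{ar}=Y-Z$. Let $\omega$ be an optimal
$k$-weight for $(a,v)$, and let $\omega'=\omega\,\mathbf 1\{|Y|\le B_k/2\}$. We
claim that, pointwise,
\[
h_\omega(Y)-h_\omega(Y-Z)\ge\omega'\min(Z^+,B_{k-1})-2\min(Z^-,B_k).
\]
If $Z<0$, the left-hand side is at least $-\min(Z^-,2B_k)$. If $Z\ge0$, it is
non-negative. If moreover $|Y|\le B_k/2$, then $h_\omega$ has slope at least
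$\omega$ on $[Y-B_{k-1},Y]$, because $B_{k-1}\le B_k/2$. This proves the claim.
Taking expectations and using~\eqref{eq.clock}, we get
\[
C_k(a,v)-C_k(a,r)\ge\Ex\bigl[\omega'\min(Z^+,B_{k-1})\bigr]-2L_k(r,v).
\]

If $v$ is $k$-close to $a$, then $\Ex\,\omega'\ge\mu_k-\gamma=\mu_{k-1}$
by~\eqref{eq.markov}. Hence $\omega'$ is a $(k-1)$-weight, and the last
expectation is at least $U_{k-1}(r,v)$. Otherwise, we use the fact that $\omega$
itself is a $(k-1)$-weight. By~\eqref{eq.markov}, replacing $\omega$ with
$\omega'$ lowers the expectation by at most
$2S_k(a,v)B_{k-1}/B_k=\frac\gamma2S_k(a,v)$.
\end{proof}

\subsection{The rounding algorithm}

Let $\Lambda=\lceil\log_2(6KN)\rceil$ and $\eta_0=0$. For $1\le k\le K$, let
\[
\eta_k=\frac{\gamma^2B_{k-1}}8,\qquad \pi_k=\frac{\eta_k}{2\Lambda}.
\]
For each such $k$ and each event $r$, draw an independent shift $\sigma_{k,r}$
with density $x\mapsto2^{-|\lfloor x\rfloor|}/3$ on $\mathbb R$, and set
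\[
X_k(r,v)=\pi_k\left\lfloor\sigma_{k,r}-\frac{3L_k(r,v)}{\pi_k}\right\rfloor .
\]
This is a randomly rounded version of $-3L_k(r,v)$. Algorithm~\ref{algo.round}
combines these values by dynamic programming. The date of $v$ depends on $v$
only through the values $X_k(r,v)$, so two events get the same date unless a
rounding threshold separates them.

\begin{algorithm}[ht]
\caption{Rounding a local schedule.\label{algo.round}}
Draw the shifts, and set $F_0(a,v)=0$ for all events $a,v$\;
\For{$k=1,\dots,K$, and all events $a,v$}{
$F_k(a,v)=\max_r\bigl\{C_k(a,r)+X_k(r,v)+(1-\gamma)F_{k-1}(r,v)\bigr\}$\;}
Fix any event $o$, and return $\varphi(v)=F_K(o,v)$ for all $v$\;
\end{algorithm}

No real arithmetic is needed. If $q$ is a common denominator of the numbers
$3L_k(r,v)/\pi_k$, then only the integers $\lfloor q\sigma_{k,r}\rfloor$ matter,
and they can be sampled in expected polynomial time.

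We call the shifts \emph{good} if $|\lfloor\sigma_{k,r}\rfloor|<\Lambda$ for all
$k$ and $r$. This fails with probability at most
$KN\cdot\frac43\,2^{-\Lambda}\le\frac14$. For good shifts,
\begin{equation}
\label{eq.good}
|X_k(r,v)+3L_k(r,v)|\le\Lambda\pi_k=\eta_k/2 .
\end{equation}

\begin{lemma}[accuracy]
\label{lem.track}
Suppose that the shifts are good. For $1\le k\le K$ and all events $a,v$,
\[
C_k(a,v)-\eta_k\le F_k(a,v)\le C_k(a,v)+\frac\gamma2S_k^*(a,v)+\eta_k .
\]
If $v$ is $k$-close to $a$, and $r$ attains the maximum in $F_k(a,v)$, then $v$
is $(k-1)$-close to $r$.
\end{lemma}

\begin{proof}
We use induction on $k$. We need two facts about level $k-1$:
\begin{align*}
F_{k-1}(v,v)&\ge-\eta_{k-1},\\
F_{k-1}(r,v)&\le U_{k-1}(r,v)+\tfrac\gamma2S_{k-1}(r,v)+\eta_{k-1}.
\end{align*}
They hold for $k=1$ because $F_0=0$. For $k>1$ they follow from the induction
hypothesis, since $C_{k-1}(v,v)=0$ and $C_{k-1}\le U_{k-1}$. Note also that
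$\eta_{k-1}\le\eta_k/2$.

The choice $r=v$, together with~\eqref{eq.good}, gives the lower bound. For the
upper bound, consider any $r$, and omit the argument $(r,v)$ from $U$, $L$
and~$S$. Since $L_k\ge L_{k-1}$, we have
$\gamma U_{k-1}+L_k\ge\gamma S_{k-1}$. The term of index $r$ in the maximum is
therefore at most
\begin{align*}
&C_k(a,r)-3L_k+(1-\gamma)U_{k-1}+\tfrac\gamma2S_{k-1}+\eta_k\\
&\qquad\le\bigl(C_k(a,r)+U_{k-1}-2L_k\bigr)-\tfrac\gamma2S_{k-1}+\eta_k\\
&\qquad\le C_k(a,v)+\tfrac\gamma2S_k^*(a,v)-\tfrac\gamma2S_{k-1}(r,v)+\eta_k,
\end{align*}
where the last step is Lemma~\ref{lem.clock}. This proves the upper bound.

Finally, let $v$ be $k$-close to $a$, and let $r$ be a maximizer. Comparing the
last line with the lower bound gives
$S_{k-1}(r,v)\le4\eta_k/\gamma=\gamma B_{k-1}/2$.
\end{proof}

\subsection{Proof of the rounding theorem}

\begin{proof}[Proof of Theorem~\ref{th.round}]
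Fix two events $u$ and $v$. Let $r_K=o$, and let $r_{k-1}$ attain the maximum in
$F_k(r_k,u)$, with a fixed rule for ties. Set $d_k=F_k(r_k,v)-F_k(r_k,u)$, so
that $d_0=0$ and $d_K=\varphi(v)-\varphi(u)$. Since $r_{k-1}$ is also a
candidate in $F_k(r_k,v)$,
\begin{equation}
\label{eq.chain}
d_k\ge X_k(r_{k-1},v)-X_k(r_{k-1},u)+(1-\gamma)d_{k-1}.
\end{equation}
The function $y\mapsto\min(y^-,B_k)$ is subadditive. Hence, for every $r$,
\begin{equation}
\label{eq.triangle}
L_k(r,v)\le L_k(r,u)+L_k(u,v).
\end{equation}

\medskip\noindent\emph{Property (i).} Here we do not assume that the shifts are
good. Let $z_k=3L_k(u,v)/\pi_k$ and $y_{k,r}=\sigma_{k,r}-3L_k(r,u)/\pi_k$.
Define the non-negative integers
\[
J_k=\lfloor y_{k,r_{k-1}}\rfloor-\lfloor y_{k,r_{k-1}}-z_k\rfloor .
\]
By~\eqref{eq.chain} and~\eqref{eq.triangle},
$(\varphi(u)-\varphi(v))^+\le\sum_{k=1}^K\pi_kJ_k$.

Condition on all the integers $\lfloor y_{k,r}\rfloor$. They determine the
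values $X_k(r,u)$, hence the values $F_k(a,u)$ and the sequence
$r_K,\dots,r_0$. The shifts are independent, and their density varies by a
factor at most $2$ on any interval of length one. The fractional part of each
$y_{k,r}$ thus has conditional density at most $2$. Since
$-\int_0^1\lfloor x-z\rfloor\,dx=z$, we obtain $\Ex J_k\le2z_k$.

Let $W=(\xi_u-\xi_v)^+$, so that $L_k(u,v)=\Ex\min(W,B_k)$. As $g$ is
non-decreasing and subadditive,
\[
\Ex\,g\bigl((\varphi(u)-\varphi(v))^+\bigr)\le\sum_{k=1}^Kg(\pi_k)\,\Ex J_k
\le6\sum_{k=1}^K\Ex\Bigl[\frac{g(\pi_k)}{\pi_k}\min(W,B_k)\Bigr].
\]
The quantity in brackets is at most $g(W)$ if $W\le\pi_k$, and at most
$(B_k/\pi_k)\,g(W)$ otherwise. Since $B_k/\pi_k=64\Lambda/\gamma^3$,
property~(i) holds with $\alpha=384K\Lambda/\gamma^3$.

\medskip\noindent\emph{Property (ii).} From now on, the shifts are good. We have
$\mu_K=1$ and $H\le B_{K-1}=\gamma B_K/4$. Thus every event $v$ is $K$-close to
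$o$, and $C_K(o,v)=\Ex\,\xi_v-\Ex\,\xi_o$. By Lemma~\ref{lem.track},
$\varphi(v)$ is within $\eta_K$ of this value. The minimality of $K$ gives
$B_{K-1}<4H/\gamma$, so $2\eta_K\le\gamma H\le\delta H$.

\medskip\noindent\emph{Property (iii).} Let $u\preceq v$. Then $L_k(u,v)=0$, and
\eqref{eq.chain} and~\eqref{eq.triangle} give
\begin{equation}
\label{eq.mono}
d_k\ge(1-\gamma)d_{k-1}\ge0\qquad(1\le k\le K).
\end{equation}
Let $m=\Ex\min(\Delta_{uv},\lambda)$. Choose $k\in\{1,\dots,K\}$ with
$B_{k-1}<2\lambda\le B_k$, and let $a=r_k$. Repeated use of the last statement
of Lemma~\ref{lem.track} shows that $u$ is $k$-close to~$a$. Let
$Y=\Delta_{au}$. Inequality~\eqref{eq.markov}, applied to $(a,u)$, yields
\[
\Pr(|Y|>B_k/2)\le\gamma+(1-\mu_k).
\]
Now work on $\{a,u,v\}$, and let $\omega$ be an optimal $k$-weight for $(a,v)$.
Since $\Delta_{uv}\ge0$ and $\lambda\le B_k/2$, equation~\eqref{eq.clock} gives
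\begin{align*}
C_k(a,v)-C_k(a,u)&\ge\Ex\bigl[h_\omega(Y+\Delta_{uv})-h_\omega(Y)\bigr]\\
&\ge\Ex\bigl[\omega\,\mathbf 1\{|Y|\le B_k/2\}\min(\Delta_{uv},\lambda)\bigr]\\
&\ge m-\bigl(\gamma+2(1-\mu_k)\bigr)\lambda\\
&\ge m-(2K-1)\gamma\lambda .
\end{align*}
We apply the lower bound of Lemma~\ref{lem.track} to $(a,v)$, and its upper
bound to $(a,u)$. As $2\eta_k\le\gamma\lambda$, we get
$d_k\ge m-2K\gamma\lambda$. Using~\eqref{eq.mono} and $m\le\lambda$, we conclude
that
\[
d_K\ge(1-K\gamma)(m-2K\gamma\lambda)^+\ge(m-3K\gamma\lambda)^+
\ge(m-\delta\lambda)^+.\qedhere
\]
\end{proof}

\section{Minimizing the total energy}
\label{sec.results}

\subsection{Approximation results}

\begin{theorem}[general DAGs, relaxed deadline]
\label{th.main}
Let $\eps\in(0,1]$ be rational, and let $\smax$ be finite. Set $\rho=1+\eps$ in
the \continuous and \VDD models, and $\rho=10/\eps$ in the \discrete and
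\incremental models. There is a randomized algorithm, running in expected time
polynomial in the size of the instance and in $1/\eps$, that returns with
probability at least $1/2$ a schedule of makespan at most $(1+\eps)D$ whose
energy is at most
\[
\rho\,\Edyn(\Sch)+O\bigl(\eps^{-6}\log^5(n/\eps)\bigr)\,\Estat(\Sch)
\]
for every schedule $\Sch$ of makespan at most $D$.
\end{theorem}

\begin{proof}
The $N=2n$ events are the beginnings and the ends of the slots. We call
\emph{arcs} the pairs (beginning of $T_i$, end of $T_i$), and the pairs (end of
$T_i$, beginning of $T_j$) for $(T_i,T_j)\in E$. They form an acyclic graph. The
static energy is a sum of at most $2n$ terms, each of which is a
$\beta$-Lipschitz waiting cost applied to the length of an arc. Let
$\theta=\eps/10$ and $\delta=\theta^2$.

\medskip\noindent\emph{The linear programs.} For each integer $j$ with
$0\le j\le\lceil\log_2(D\smax/w_1)\rceil$, define a time unit and a horizon by
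\[
\tau=\frac{\eps\,2^{-j}D}{8n^2},\qquad
H=\left\lfloor\min\Bigl(\frac D\tau,\frac{16n^2}\eps\Bigr)\right\rfloor+2n .
\]
Then $\tau H\le(1+\eps/4)D$, and the factor of Theorem~\ref{th.round} is
$\alpha=O(\eps^{-6}\log^5(n/\eps))$.

Let $\Delta_i$ be the difference between the two dates of $T_i$ in a local
schedule with horizon $H$. We require $u\preceq v$ for every arc $(u,v)$, and
$\tau\Delta_i\ge w_i/\smax$ with probability one. Both conditions simply set
some variables to zero. Let $P_{\mathit{dyn}}$ and $P_{\mathit{stat}}$ be the
term-by-term expectations of the two sums in~\eqref{eq.energy}, for the dates
$\tau\xi_v$. They are linear in the variables. We minimize
\[
P=\rho\,P_{\mathit{dyn}}+5\alpha\,P_{\mathit{stat}},
\]
and we keep the index $j$ whose program has the smallest optimum.

\medskip\noindent\emph{Bound on the optimum.} Let $\Sch$ have finite energy and
makespan at most $D$. Cut out every time interval that no slot covers. This does
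not change the lengths of the slots, and it does not lengthen any gap. The
resulting dates $t_v$ have a makespan $M$ with $w_1/\smax\le M\le D$ and
$\beta M\le\Estat(\Sch)$. Take $j$ such that $M/2<2^{-j}D\le M$.

Rank the events from $1$ to $2n$ by non-decreasing date, breaking ties by a
topological order of the arcs. Set
$\xi_v=\lfloor t_v/\tau\rfloor+\operatorname{rank}(v)$. These dates lie in
$\{0,\dots,H\}$, and every arc $(u,v)$ satisfies
\[
t_v-t_u\le\tau(\xi_v-\xi_u)\le t_v-t_u+2n\tau .
\]
They thus form a feasible, deterministic local schedule. It has
$P_{\mathit{dyn}}\le\Edyn(\Sch)$ and
$P_{\mathit{stat}}\le\Estat(\Sch)+4n^2\tau\beta\le2\Estat(\Sch)$. The smallest
optimum is therefore at most $\rho\Edyn(\Sch)+10\alpha\Estat(\Sch)$. It remains
to turn an optimal solution into a schedule of energy at most~$P$.

\medskip\noindent\emph{Rounding.} Apply Theorem~\ref{th.round}, and give event
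$v$ the date
\[
\frac{\tau}{1-2\theta}\,\bigl(\varphi(v)-\min\varphi\bigr).
\]
Suppose that (ii) and (iii) hold. Then all arcs are respected, and the makespan
is at most $(1+\eps/4)(1+\delta)D/(1-2\theta)\le(1+\eps)D$. We now bound the
dynamic energy of a task $T_i$. Note that $\Delta_i\ge1$ with probability one.

In the \continuous and \VDD models, let $\lambda$ be the smallest integer with
$\Pr(\Delta_i\le\lambda)\ge1-\theta$, and let $m=\Ex\min(\Delta_i,\lambda)$.
Since $\Pr(\Delta_i\ge\lambda)>\theta$, we have $m\ge\theta\lambda$, and so
$m-\delta\lambda\ge(1-\theta)m$. By~(iii), the slot has length at least
$\tau m$. As $e_i$ is convex and non-increasing,
\[
e_i(\tau m)\le\Ex\,e_i\bigl(\tau\min(\Delta_i,\lambda)\bigr)
\le\Ex\,e_i(\tau\Delta_i)+\theta\,e_i(\tau\lambda)
\le\frac{\Ex\,e_i(\tau\Delta_i)}{1-\theta}.
\]
The last step uses $\Ex\,e_i(\tau\Delta_i)\ge(1-\theta)e_i(\tau\lambda)$.

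In the other two models, let $\lambda$ be the largest integer with
$\Pr(\Delta_i\ge\lambda)\ge1-\theta$. Then
$\Ex\min(\Delta_i,\lambda)-\delta\lambda\ge(1-2\theta)\lambda$, so the slot has
length at least $\tau\lambda$. Since $\Pr(\Delta_i\le\lambda)>\theta$, we have
$e_i(\tau\lambda)\le\Ex\,e_i(\tau\Delta_i)/\theta$.

In all four models, the dynamic energy is thus at most $\rho P_{\mathit{dyn}}$.
For the static energy, note that $1/(1-2\theta)\le5/4$, and that a waiting cost
satisfies $g(5x/4)\le5g(x)/4$. Apply~(i) to each reversed arc, with the waiting
cost $x\mapsto g(\tau x)$. The expected static energy is then at most
$\frac54\alpha P_{\mathit{stat}}$. By Markov's inequality, it exceeds
$5\alpha P_{\mathit{stat}}$ with probability at most $1/4$. With probability at
least $1/2$, all these bounds hold together, and the energy is at most~$P$.
\end{proof}

Success can be checked by computing the makespan and comparing the energy with
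$P$, so the rounding can be repeated until it succeeds.

\begin{corollary}[exact deadline]
\label{cor.exact}
In the \continuous model with $\smax=+\infty$, \MinT has a randomized
polynomial-time $O(\log^5n)$-approximation algorithm that meets the
deadline~$D$.
\end{corollary}

\begin{proof}
Executing the tasks one at a time, at speed $\sum_iw_i/D$, gives a schedule of
rational energy $E_0$. In any schedule that is at least as good, the speed $s$
of $T_i$ satisfies $w_is^2\le E_0$. We can thus impose the limit
$1+E_0/\min_iw_i$ on the speeds without changing the optimum. Apply
Theorem~\ref{th.main} with $\eps=1$, and halve all dates. The deadline is met,
the dynamic energy is multiplied by~$4$, and the static energy does not
increase.
\end{proof}

\subsection{Hardness of approximation}

\begin{theorem}[no constant ratio]
\label{th.hard}
Consider any of the four models, where speed~$1$ is available ($\smax=+\infty$
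is allowed). Suppose that a polynomial-time algorithm always returns a schedule,
of any makespan, whose energy~\eqref{eq.energy} is at most $R$ times the optimum
of \MinT. Then minimum feedback arc set has a $2R$-approximation. This holds
with a single sleep state, and with at most three tasks on any path of~$G$.
\end{theorem}

\begin{proof}
Take a loopless digraph with $q$ vertices and $m$ arcs, whose minimum feedback
arc set has size $\mathit{opt}\ge1$. Let $D=2q+2$, $\kappa=1/(Dm)$ and $M=D^2m$,
so that $M\kappa=D$. Let $\beta=1$ and $f(x)=\min(x,\kappa)$. We create the
following tasks:
\begin{compactitem}
\item for each vertex $x$, a task $T_x$ of cost $1$, alone on its processor;
\item for each arc $(x,y)$, $M$ processors, each with two small tasks of cost
$1/(2Mm)$. The first one precedes $T_y$, and the second one follows $T_x$.
\end{compactitem}
The execution graph is acyclic, and its paths have at most three tasks.

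Order the vertices so that $\mathit{opt}$ arcs point backward, and run all tasks
at speed~$1$. The $i$-th vertex gets the slot $[2i,2i+1]$. For a forward arc
$(x,y)$, the two small tasks run back to back, right after $T_x$. For a backward
arc, the first one starts at time~$0$, and the second one right after $T_x$. The
deadline is met. The slots cost $2(q+1)=D$ in total, and the gaps cost at most
$M\kappa\cdot\mathit{opt}$. The optimal energy is therefore at most
$2D\cdot\mathit{opt}$.

Conversely, take any schedule, and let $A$ be the set of arcs $(x,y)$ with
$b_x\ge b_y$. Every cycle contains such an arc. We claim that the energy is at
least $D|A|$. If some $T_x$ has a slot shorter than $\kappa$, its dynamic energy
alone exceeds $1/\kappa^2\ge Dm$. Otherwise, each arc $(x,y)\in A$ forces a gap
of length at least $c_x-b_y\ge\kappa$ on each of its $M$ processors, which costs
$D$ in total. The claim follows, so the algorithm yields a feedback arc set of
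size at most $2R\cdot\mathit{opt}$.
\end{proof}

Under the Unique Games Conjecture, it is NP-hard to approximate minimum feedback
arc set within any constant factor~\cite{GHMRC}. The same thus holds for \MinT.
The result announced in~\cite{OpenAI} would remove the need for the conjecture.

\subsection{An application to depth reduction}

The \emph{depth} of a DAG is the largest number of vertices on a path. Given a
DAG with $n$ vertices and non-negative vertex costs, let $\mathit{opt}_k$ be the
least cost of a set of vertices whose deletion leaves depth at most~$k$.

\begin{corollary}[DAG Vertex Deletion]
\label{cor.dvd}
For $2\le k\le n$ and rational $\eps\in(0,1]$, a randomized polynomial-time
algorithm finds, with probability at least $1/2$, a set of cost
$O(\eps^{-3}\log^5n)\cdot\mathit{opt}_k$ whose deletion leaves depth at most
$(1+\eps)k$.
\end{corollary}

\begin{proof}
Create four events $x_1,\dots,x_4$ for each vertex $x$, and take $H=k$. Require
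that $\xi_{x_3}\ge\xi_{x_2}+1$ with probability one, and that $x_4\preceq y_1$
for each edge $(x,y)$. Over these local schedules, minimize
\[
\sum_x\operatorname{cost}(x)\,
\bigl(\Pr(\xi_{x_1}>\xi_{x_2})+\Pr(\xi_{x_3}>\xi_{x_4})\bigr).
\]
The minimum is at most $2\,\mathit{opt}_k$. Indeed, starting from an optimal
set, give the dates $(k,0,1,0)$ to each deleted vertex. Give $(j-1,j-1,j,j)$ to
each other vertex, where $j$ is the number of vertices on a longest surviving
path that ends there.

Apply Theorem~\ref{th.round} with $\delta=\eps/3$, and delete $x$ if
$\varphi(x_1)>\varphi(x_2)$ or $\varphi(x_3)>\varphi(x_4)$. By~(i), with $g$ the
indicator of the positive reals, the cost exceeds $8\alpha\,\mathit{opt}_k$ with
probability at most $1/4$. By~(iii) with $\lambda=1$, the date $\varphi$
increases by at least $j(1-\delta)$ along any surviving path of $j$ vertices.
Then~(ii) gives $j\le k(1+\delta)/(1-\delta)\le(1+\eps)k$.
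\end{proof}

\section{Conclusion}
\label{sec.conclusion}

Sleep states make energy minimization for a mapped task graph much harder: with
unbounded continuous speeds, a convex program turns into a problem that contains
minimum feedback arc set. We have shown that this problem still has a
polylogarithmic approximation. The same holds in the four models of~\cite{ABDR}
with bounded speeds, once the deadline is relaxed by any fixed factor above one.

Three questions remain. The first is the right power of the logarithm, which we
have not tried to optimize. The second is whether the relaxation of the deadline
can be avoided when speeds are bounded. The third is whether a constant ratio
becomes possible when the initial power-up of each processor is charged, a case
that our algorithm covers and our lower bound does not.

\begin{thebibliography}{99}
\small

\bibitem{AA} S.~Albers and A.~Antoniadis. Race to idle: new algorithms for speed
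scaling with a sleep state. \emph{ACM Trans. Algorithms}, 10(2), 2014.

\bibitem{AGKK} A.~Antoniadis, N.~Garg, G.~Kumar, and N.~Kumar. Parallel machine
scheduling to minimize energy consumption. In \emph{SODA}, 2020.

\bibitem{AHO} A.~Antoniadis, C.-C. Huang, and S.~Ott. A fully polynomial-time
approximation scheme for speed scaling with sleep state. In \emph{SODA}, 2015.

\bibitem{AIS} J.~Augustine, S.~Irani, and C.~Swamy. Optimal power-down
strategies. \emph{SIAM J. Comput.}, 37(5), 2008.

\bibitem{ABDR} G.~Aupy, A.~Benoit, F.~Dufoss\'e, and Y.~Robert. Reclaiming the
energy of a schedule: models and algorithms. \emph{Concurrency and Computation:
Practice and Experience}, 25(11):1505--1523, 2013. arXiv:1204.0939.

\bibitem{Baptiste} P.~Baptiste. Scheduling unit tasks to minimize the number of
idle periods: a polynomial time algorithm for offline dynamic power management.
In \emph{SODA}, 2006.

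\bibitem{Bartal} Y.~Bartal. Probabilistic approximation of metric spaces and its
algorithmic applications. In \emph{FOCS}, 1996.

\bibitem{BLZ} J.~Blocki, S.~Lee, and S.~Zhou. Approximating cumulative pebbling
cost is Unique Games hard. In \emph{ITCS}, 2020.

\bibitem{CHK} G.~Chen, K.~Huang, and A.~Knoll. Energy optimization for real-time
multiprocessor system-on-chip with optimal DVFS and DPM combination. \emph{ACM
Trans. Embedded Comput. Syst.}, 13, article 111, 2014.

\bibitem{DHV} S.~Daboul, S.~Held, and J.~Vygen. Approximating the discrete
time-cost tradeoff problem with bounded depth. arXiv:2011.02446, 2020.

\bibitem{dLJ} P.~de~Langen and B.~Juurlink. Leakage-aware multiprocessor
scheduling. \emph{J. Signal Processing Systems}, 57(1):73--88, 2009.

\bibitem{ENP} A.~Esmaili, M.~Nazemi, and M.~Pedram. Modeling processor idle
times in MPSoC platforms to enable integrated DPM, DVFS, and task scheduling
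subject to a hard deadline. arXiv:1812.07723, 2018.

\bibitem{ENSS} G.~Even, J.~Naor, B.~Schieber, and M.~Sudan. Approximating
minimum feedback sets and multicuts in directed graphs. \emph{Algorithmica},
20(2), 1998.

\bibitem{GHMRC} V.~Guruswami, J.~H{\aa}stad, R.~Manokaran, P.~Raghavendra, and
M.~Charikar. Beating the random ordering is hard: every ordering CSP is
approximation resistant. \emph{SIAM J. Comput.}, 40(3), 2011.

\bibitem{ISG} S.~Irani, S.~Shukla, and R.~Gupta. Algorithms for power savings.
\emph{ACM Trans. Algorithms}, 3(4), 2007.

\bibitem{MPX} G.~L. Miller, R.~Peng, and S.~C. Xu. Parallel graph decompositions
using random shifts. In \emph{SPAA}, 2013.

\bibitem{OpenAI} OpenAI. Constant-factor hardness of directed feedback vertex
set. Preprint, \url{github.com/openai/math}, September 2026.

\bibitem{RU} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional
value-at-risk. \emph{Journal of Risk}, 2(3), 2000.

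\bibitem{Seymour} P.~D. Seymour. Packing directed circuits fractionally.
\emph{Combinatorica}, 15(2), 1995.

\bibitem{SA} H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between
the continuous and convex hull representations for zero-one programming
problems. \emph{SIAM J. Discrete Math.}, 3(3), 1990.

\bibitem{SFMT} B.~Simon, J.~Falk, N.~Megow, and J.~Teich. Energy minimization in
DAG scheduling on MPSoCs at run-time: theory and practice. arXiv:1912.09170,
2019.

\bibitem{Skutella} M.~Skutella. Approximation algorithms for the discrete
time-cost tradeoff problem. \emph{Math. Oper. Res.}, 23(4), 1998.

\bibitem{Svensson} O.~Svensson. Hardness of vertex deletion and project
scheduling. \emph{Theory of Computing}, 9, 2013. arXiv:1206.3408.

\bibitem{YDS} F.~Yao, A.~Demers, and S.~Shenker. A scheduling model for reduced
CPU energy. In \emph{FOCS}, 1995.

\end{thebibliography}

\end{document}
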